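# Exponentially Slow Forgetting in Long Leaky Adaptive Filters with Quantized Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two adaptive filters that run the same leaky algorithm on the same data are expected to merge within a few time constants. This paper proves that the signed error algorithm, and every other algorithm with a monotone finite-level error quantizer taking both signs, needs a time exponential in the filter length $d$. The input is white Gaussian noise in a tapped delay line, so the regressors are dependent. The disturbance is i.i.d., from a class that includes Gaussian and Laplacian noise. The stepsize is $c/d$, where $c$ and the leakage parameter are arbitrary positive constants. With probability tending to one as $d\to\infty$, a single corrupted update leads the filters to disagree on a fixed fraction of their updates, and the last disagreement occurs between times $e^{\delta d}$ and $e^{Cd}$. The same holds for bounded initial weights a fixed distance apart. For independent white Gaussian regressors, Gaussian noise and small $c$, the boundary between fast and exponentially slow forgetting is located among convex costs whose derivative is Lipschitz for large errors. The cost $|e|^p$, $1\le p\le2$, forgets quickly if and only if $p>3/2$.**

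## I. Introduction

An adaptive filter is meant to be governed by its recent data. Its initial weights, and any numerical fault suffered along the way, should soon cease to matter. Leakage is the usual means of enforcing this in digital implementations [3].

Let $X_k\in\mathbb R^d$ be the regressor, $D_k$ the desired response, and $e_k=D_k-\hat W_k^TX_k$ the error. For a convex function $\phi$ with derivative $f$, stochastic gradient descent on $\phi(e_k)+\lambda\|\hat W_k\|^2/2$ gives

$$\hat W_{k+1}=\beta\hat W_k+\mu f(e_k)X_k,\qquad \beta=1-\lambda\mu. \tag{1}$$

The choice $f(e)=e$ is leaky LMS. The signed error and dual sign algorithms replace the error by a quantized version.

Sharma, Sethares, and Bucklew [1], building on [2], analyzed general error nonlinearities and leakage without assuming independent regressors. Their aim was to describe individual realizations rather than ensemble averages. They showed that as $\mu\to0$, with $d$ fixed, the estimates almost surely follow an ordinary differential equation (ODE) over $O(1/\mu)$ iterations. They also pointed out how little this says about a fixed stepsize.

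The ODE depends only on a noise-smoothed version of $f$, so it treats continuous and discontinuous nonlinearities alike. For (1), any two of its solutions approach each other at least as fast as $e^{-\lambda t}$. This suggests that two filters driven by the same data merge in about $1/(\lambda\mu)$ iterations. At the stepsizes $\mu=c/d$ used for long filters, that is $O(d)$ iterations.

This paper shows that for quantized errors and a white Gaussian input the true time is $e^{\Theta(d)}$, for every fixed $c>0$ and $\lambda>0$. The algorithm does forget, with probability one and at an asymptotically exponential rate. However, that rate applies only after an exponentially long period in which the two outputs differ by an amount that does not shrink with $d$.

Almost sure forgetting for LMS with dependent data goes back to [4]; see [5] for a recent treatment. Analyses of the sign algorithm such as [6]–[8] concern the error of a single filter. The closest rigorous work on two copies appears to be [9], which shows that random piecewise translations of a torus fail to synchronize in dimension two or more. Those maps have no contraction, whereas leakage makes (1) a strict contraction on each piece. Worst-case instability of stochastic subgradient methods is shown in [10] with specially constructed losses. In [11], contraction is shown to make disagreements between two ReLU units die out. Exponentially long transients in locally contracting discontinuous systems have been observed numerically and are known as stable chaos [12]. The result here is a rigorous instance of that phenomenon in a standard algorithm.

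The main difficulty is the delay line, which supplies only one new random number per iteration. The disagreements between the filters depend on these numbers and might cancel one another. Restricted isometry theorems for random convolutions [13] exclude such cancellation for supports smaller than $d$ by logarithmic factors. Supports of linear size and exponentially small failure probabilities are needed here. They are handled by a recursive version of Maurey's sampling argument (see [14]), followed by a relative entropy argument in the style of [15]. The simpler result for independent regressors uses drift calculations familiar from online learning [16]. Its criterion resembles the mean square slope criterion for chaos in random networks [17].

Section II states the results, Section III applies them to particular cost functions, and Section IV summarizes. The proofs are in the Appendices.

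## II. Analysis

Let $D_k=W^{*T}X_k+U_k$ and $W_k=W^*-\hat W_k$. A second filter, marked by primes, runs (1) on the same data. Define

$$\Delta_k=W_k-W_k',\qquad y_k=W_k^TX_k,\qquad z_k=\Delta_k^TX_k,$$

$$s_k=f(y_k+U_k),\qquad \epsilon_k=s_k-s_k'.$$

Thus $|z_k|$ is the distance between the two outputs, and

$$\Delta_{k+1}=\beta\Delta_k-\mu\epsilon_kX_k. \tag{2}$$

The filters *disagree* at time $k$ if $\epsilon_k\ne0$. Let $T$ be the time of the last disagreement. After time $T$, the difference $\Delta_k$ is multiplied by $\beta$ at every step.

In the following assumptions, $f$, $h$ and the constant $L$ do not depend on $d$.

- A1) $f$ is nondecreasing and takes finitely many values, including a positive one and a negative one.
- A2) $X_k=[x_k,\ldots,x_{k-d+1}]^T$, where the $x_k$ are i.i.d. standard Gaussian variables.
- A3) The $U_k$ are i.i.d. and independent of the input. Their density $h$ satisfies $e^{-L(1+u^2)}\le h(u)\le Le^{-|u|/L}$, and $h^{1/4}$ is Lipschitz.
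- A4) $\mu=c/d$, where $c>0$ and $\lambda>0$ are fixed. The vectors $W^*,\hat W_0,\hat W_0'$ are deterministic with norms at most $L$.

Gaussian and Laplacian densities and their finite mixtures satisfy A3. Two ways of starting the filters are considered.

- S1) The initial weights differ: $\|\Delta_0\|\ge1/L$.
- S2) One update is corrupted: $\Delta_0=0$, but at time zero only, the second filter uses a quantizer level $s_0'\neq s_0$, chosen as a function of $s_0$.

Divide time into blocks $B_i=\{id,\ldots,(i+1)d-1\}$.

**Theorem 1:** *Assume A1–A4 and either S1 or S2. There are positive constants $\theta,\delta,C$, depending only on $f,h,c,\lambda,L$, such that the following holds with probability tending to one as $d\to\infty$. For every $i$ with $\log_2d\le i\le e^{\delta d}$,*

$$\frac1d\#\{k\in B_i:\epsilon_k\ne0\}\ge\theta,\qquad \frac1d\sum_{k\in B_i}|z_k|\ge\theta, \tag{3}$$

*and*

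$$e^{\delta d}\le T\le e^{Cd}. \tag{4}$$

*Moreover, $T$ is finite with probability one for each sufficiently large $d$.*

Under S2 the initial perturbation of the weights has norm of order $d^{-1/2}$. By (3), its effect on the output reaches order one within $O(d\log d)$ iterations.

The mechanism can be described informally. Suppose the filters disagree on a fraction $\rho$ of one block. Each disagreement changes later outputs by about $d^{-1/2}$, so together they produce $|z_k|\approx\sqrt\rho$. A quantizer threshold then separates the two errors with probability about $\sqrt\rho$. For small $\rho$ this is far larger than $\rho$, and leakage reduces it only by a constant factor. The disagreements can therefore die out only through a large deviation.

Smooth costs behave as the ODE suggests. The following standard energy estimate is included for comparison. It holds for any input independent of the i.i.d. noise.

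**Proposition 1:** *Let $f$ be nondecreasing and locally absolutely continuous, with*

$$E[f'(y+U_0)^2]\le\Gamma\,E[f'(y+U_0)]<\infty\quad\text{for all }y. \tag{5}$$

*For every input sequence with $\Gamma\mu\|X_k\|^2\le2\beta$ for $k<n$,*

$$E[\|\Delta_n\|^2\mid\text{input}]\le\beta^{2n}\|\Delta_0\|^2.$$

Under A2 and A4 with $\Gamma c<1$, the input condition holds for all $k\le e^{d/10}$ with probability tending to one, by the chi-square tail bound. The difference then falls below any fixed level in $O(d)$ iterations.

For independent regressors the boundary between the two behaviors can be located exactly. Continuity of $f$ is not enough for fast forgetting.

**Theorem 2:** *Let the $X_k$ be i.i.d. $N(0,I_d)$, and let the noise be i.i.d. Gaussian and independent of them. Assume A4 and S1. Let $f$ be nondecreasing and Lipschitz outside a bounded interval. There is $c_0>0$ such that the following hold for each $c\in(0,c_0]$.*

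*(a) If $f$ is locally absolutely continuous and $f'$ is locally square integrable, then $E\|\Delta_k\|^2\le\beta^k\|\Delta_0\|^2$ for all $k$ and all large $d$.*

*(b) Otherwise there are $\theta,\delta>0$ such that $\min_{k\le e^{\delta d}}\|\Delta_k\|\ge\theta$ with probability tending to one.*

Theorem 1 is proved in Appendices I–III. Proposition 1 and Theorem 2 are proved in Appendix IV.

## III. Applications

### A. Signed Error Algorithm

The function $f=\operatorname{sgn}$ satisfies A1. Under A2–A4, one reversed sign therefore separates two leaky signed error filters for $e^{\Theta(d)}$ iterations. Duplicate filters that are checked against each other will not resynchronize after a fault in any practical time if $d$ is large.

*Comment:* A leading-order calculation, not used in the proofs, indicates the size of the effect. Take the independent model of Theorem 2 with $W^*=0$, noise variance $\sigma_U^2$ and $\|W\|=\|W'\|$. Let $\cos\psi$ be the correlation of the two errors. Setting the drifts of $\|W\|^2$ and $\|\Delta\|^2$ to zero gives

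$$\frac{\|\Delta\|^2}{\|W\|^2}=2\left(1+\frac{\sigma_U^2}{\|W\|^2}\right)(1-\cos\psi)=\frac{4\psi}{\pi}.$$

At 10% misadjustment the nonzero solution is $\psi\approx0.116$. The filters then disagree on about 3.7% of their updates, and their distance is about 38% of the weight error of either one.

### B. Dual Sign and Quantized Error Algorithms

The dual sign nonlinearity has four levels and satisfies A1. So does any finite monotone quantization of the LMS error that takes both signs. Under A2–A4, refining the quantizer changes the constants in Theorem 1 but not the exponential order of $T$.

### C. Dead Zone and Clipped Error

If $f$ is nondecreasing and Lipschitz, then (5) holds with $\Gamma$ equal to the Lipschitz constant. Proposition 1 thus covers the continuous dead zone of [1] and the clipped error (Huber) algorithm, both with $\Gamma=1$.

### D. Power-Law Costs

Let $f(e)=|e|^{p-1}\operatorname{sgn}(e)$ with $1\le p\le2$. For $p>1$, the derivative $(p-1)|e|^{p-2}$ is locally square integrable exactly when $p>3/2$. In the setting of Theorem 2, forgetting therefore takes $O(d)$ iterations for $p>3/2$ and at least $e^{\delta d}$ iterations for $p\le3/2$.

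The fast half of this statement also holds on the delay line. For $p>3/2$ and Gaussian noise, $f'^2\le f'$ where $|e|\ge1$. The contribution of $|e|<1$ to the left side of (5) has Gaussian decay in $y$, while $E[f'(y+U_0)]$ is at least a constant times $(1+|y|)^{p-2}$. Hence (5) holds.

## IV. Summary

A long leaky filter with a quantized error, driven by white Gaussian noise through a delay line, takes $e^{\Theta(d)}$ iterations to forget its initial weights or a single fault. Under A1–A4 this is true for every fixed leakage parameter and every stepsize $c/d$. The ODE of [1] remains correct in its own limit, but it does not predict whether two long filters fed the same data will agree.

For independent Gaussian regressors, the dividing line is local square integrability of the second derivative of the cost. The slow half of this classification has been proved on the delay line only for quantizers. Colored inputs and the exact exponent in (4) also remain open.

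## APPENDICES

Throughout, $d$ is large. The positive constants $C$ and $\kappa$ depend only on $f,h,c,\lambda,L$ and may change from line to line. Further dependence is shown by a subscript.

## APPENDIX I

Assume A1–A4. The values of $f$ at its jumps are irrelevant, so its level sets may be taken to be intervals of positive length. Let $\mathcal F_k$ be generated by the entire input and by $U_j$, $j<k$.

Let $\chi_k\in[0,1]$ be adapted to some filtration, with one-step conditional means $\bar\chi_k$. Over any fixed finite set of times, each of the inequalities

$$\sum\chi_k\le2\sum\bar\chi_k+a,\qquad \sum\bar\chi_k\le2\sum\chi_k+2a \tag{6}$$

fails with probability at most $e^{-a}$. Indeed, $\exp\sum(\chi_k-2\bar\chi_k)$ and $\exp\sum(\bar\chi_k/2-\chi_k)$ are supermartingales.

**Lemma 1:** *On an event $\Omega_0$ of probability tending to one, $\sum_{k\in B_i}(|y_k|+|y_k'|)\le Cd$ for all $0\le i\le e^d$.*

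*Proof:* Write $W_{k+1}=\beta(W_k-\mu s_kX_k/\beta)+(1-\beta)W^*$. Convexity gives

$$\|W_{k+1}\|^2\le\beta\|W_k\|^2-2\mu s_ky_k+2\mu^2s_k^2\|X_k\|^2+\lambda\mu\|W^*\|^2. \tag{7}$$

By A1, $s_ky_k\ge\kappa|y_k|-C(1+|U_k|)$. Let $\Omega_0$ be the event that $\sum_{B_i}(|U_k|+x_k^2)\le Cd$ for $-1\le i\le e^d$. For large $C$ its probability tends to one, by Chernoff's bound.

On $\Omega_0$, (7) gives $\|W_{(i+1)d}\|^2\le e^{-\lambda c}\|W_{id}\|^2+C$, so these norms are bounded. Summing (7) over a block then bounds $\mu\sum|y_k|$. The second filter is treated in the same way, and the fault in S2 adds only a bounded term. ∎

### A. Conditioning on the First Filter

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and by *all* decisions $s_j$ of the first filter, past and future. Given the input, $y_j$ is determined by $s_0,\ldots,s_{j-1}$. Prescribing the decisions therefore amounts to confining each $U_j$ to the interval

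$$I_j=\{u:f(y_j+u)=s_j\}.$$

So, given the input and the decisions, the $U_j$ are independent, with density $h/\pi_j$ on $I_j$, where $\pi_j=\int_{I_j}h$.

Let $p_k(\cdot|z)$ be the law of $s_k-f(y_k-z+U)$ when $U$ has density $h/\pi_k$ on $I_k$. The law of $\epsilon_k$ given $\mathcal G_k$ is $p_k(\cdot|z_k)$. Let $v_k(z)$ be a most likely value under $p_k(\cdot|z)$, and put

$$\sigma_k=1-p_k(v_k(z_k)|z_k),\qquad \Sigma_i=\sum_{k\in B_i}\sigma_k.$$

Thus $\Sigma_i$ measures the randomness that the second filter acquires during block $i$ beyond that of the first. Under S2 these definitions and the next lemma apply for $k\ge1$, and $\sigma_0=0$.

**Lemma 2:**

*(a) $|p_k(v|z)-p_k(v|\tilde z)|\le C\pi_k^{-1/5}|z-\tilde z|$, and $P(\pi_k<a\mid\mathcal F_k)\le Ca$.*

*(b) If $|y_k|,|y_k'|\le K$, then $E[\sigma_k\mid\mathcal F_k]\ge\kappa_K|z_k|$.*

*(c) $P(\epsilon_k\ne0\mid\mathcal G_k)\ge\sigma_k$, and $P(\epsilon_k\ne0\mid\mathcal F_k)\le C|z_k|$.*

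*Proof:* (a) Let $\bar h=\sup_{I_k}h$. The Lipschitz constant in question is at most $2\bar h/\pi_k$. Since $h^{1/4}$ is Lipschitz, $h\ge\bar h/2$ on a subinterval of $I_k$ of length $\kappa\bar h^{1/4}$. Hence $\bar h\le C\pi_k^{4/5}$. The second claim holds because $\pi_k$ is the probability of the realized one among finitely many outcomes.

(b) Suppose $z_k>0$, and let $t$ be the largest threshold of $f$. If $e_k>t$, then $\epsilon_k=0$ exactly when $e_k>t+z_k$, up to a null event. Also $\sigma_k\ge\min\{p_k(0|z_k),1-p_k(0|z_k)\}$. Therefore

$$E[\sigma_k\mid\mathcal F_k]\ge\min\{P(t<e_k<t+z_k\mid\mathcal F_k),\,P(e_k>t+z_k\mid\mathcal F_k)\}\ge\kappa_Kz_k.$$

For $z_k<0$ use the smallest threshold.

(c) These follow from the definition of $\sigma_k$ and the boundedness of $h$. ∎

### B. Regularity of the Input

Fix consecutive blocks $B=B_i$ and $B'=B_{i+1}$. For $j,k\in B\cup B'$ let

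$$M_{kj}=\mu\beta^{k-j-1}X_k^TX_j\quad(j<k),\qquad M_{kj}=0\quad(j\ge k).$$

For a strictly lower triangular matrix $M^0$ of the same size, let $V$ consist of its rows in $B'$. Write $V^TV=\Lambda+N$, where $\Lambda$ is diagonal and $N$ has zero diagonal. Call the input *$\rho$-regular* on $B\cup B'$ if some $M^0$ has the following properties.

- R1) $\sum_k(M^0_{kj})^4\le C/d$ for every $j$, and $\Lambda_{jj}\ge\kappa$ for $j\in B$.
- R2) $\sum_kN_{kj}^4\le\rho^{-1/10}/d$ for all $j$ outside a set $Z$ with $|Z|\le\rho^2d$.
- R3) As $\epsilon$ ranges over vectors whose entries are differences of levels of $f$, the vectors $(M-M^0)\epsilon$ are covered by at most $e^{\rho^2d}$ sets of Euclidean diameter $\rho\sqrt d$.

By Cauchy–Schwarz, R1 also gives $\Lambda_{jj}\le C$ for every $j$.

**Lemma 3:** *For sufficiently small $\rho\ge d^{-5/6}$, the input fails to be $\rho$-regular with probability at most $\min\{C\rho,e^{-\rho^8d/2}\}$.*

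*Proof:* Two facts from [18] are used. The first is Wick's formula. The second is that a Gaussian polynomial of fixed degree has $L^p$ norm at most a constant times its $L^2$ norm, the constant depending only on $p$ and the degree.

Put $G_{kj}=d^{-1/2}\sum_{a=0}^{d-1}x_{k-a}x_{j-a}$ for $k>j$, and call $k-j$ its lag. In Wick's formula for a product of such factors, each pairing links the factors into cycles. One summation index determines all the others on its cycle, so a cycle contributes at most $d$ terms. It contributes none unless a signed sum of its lags vanishes. Hence there are no cycles of length one, and a cycle of length two needs equal lags. In particular $EG_{kj}^2=1$.

For $k\ne l$ and $p=2,4$, each pairing in $\operatorname{Cov}(G_{kj}^p,G_{lj}^p)$ has a cycle meeting both groups of factors. That cycle has length at least three, so there are at most $p-1$ cycles, and the covariance is $O(1/d)$. Thus $d^{-1}\sum_{k>j}G_{kj}^4$ has variance $O(1/d)$, and so does $d^{-1}\sum_{k\in B'}G_{kj}^2$ for $j\in B$. Higher moments and a union bound over $j$ show that $M$ itself satisfies R1 with probability $1-O(1/d)$.

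Next take $M^0=M$ and $j\ne j'$. All Wick terms are nonnegative, so

$$EN_{jj'}^2\le Cd^{-2}\sum_{k,l}E[G_{kj}G_{kj'}G_{lj}G_{lj'}].$$

Pairings with one cycle contribute $O(1/d)$ to each summand. Pairings with two cycles contribute $O(1)$ and require $k-j\in\{l-j,l-j'\}$. Hence $EN_{jj'}^2\le C/d$, and $d\sum_kN_{kj}^4$ has a bounded 30th moment. A given column therefore violates the bound in R2 with probability at most $C\rho^3$. By Markov's inequality, R2 fails with probability at most $C\rho$.

Let $x$ be the vector of the $3d-1$ input samples involved. Call $x$ *typical* if its own matrix satisfies R1 and R2 and $\|x\|^2\le6d$. Typical vectors have probability at least $1-C\rho\ge1/2$, and they are regular with $M^0=M$.

By Gaussian isoperimetry [19], a standard Gaussian vector is farther than $r$ from a set of probability at least $1/2$ with probability at most $e^{-r^2/2}$. It therefore suffices to prove R3 when $\|x-x^0\|\le\rho^4\sqrt d$ and $M^0$ is the matrix of a typical $x^0$.

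The two regressor matrices have Frobenius norms $O(d)$, and their difference has Frobenius norm at most $\rho^4d$. Their Gram matrices, multiplied by $\mu$, thus differ by at most $C\rho^4d$ in trace norm. The weak type inequality for triangular truncation [20] states that the $l$th singular value of the strictly lower triangular part of a matrix is at most an absolute constant times the trace norm of the matrix, divided by $l$. The weights $\beta^{k-j-1}$ amount to multiplication on both sides by bounded diagonal matrices. So the $l$th singular value of $M-M^0$ is at most $C\rho^4d/l$.

Since $\|\epsilon\|\le C\sqrt d$, the singular directions beyond $l_0=C\rho^3d$ contribute at most $\rho\sqrt d/4$ to $(M-M^0)\epsilon$. By volume comparison, the ellipsoid in the remaining directions is covered by

$$\prod_{l\le l_0}(Cl_0/l)\le e^{Cl_0}\le e^{\rho^2d}$$

balls of radius $\rho\sqrt d/4$. This proves R3. ∎

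## APPENDIX II

The central step is that a small value of $\Sigma_i$ at least doubles in the next block.

**Lemma 4:** *There is $\rho_*>0$ such that, for $d^{-5/6}\le\rho\le\rho_*$ and $i+1\le e^d$,*

$$P\big(\Omega_0,\ \text{input }\rho\text{-regular on }B\cup B',\ \Sigma_i\ge\rho d,\ \Sigma_{i+1}\le2\rho d\big)\le e^{-\rho d/10}.$$

*Proof:* A small constant $\eta$ is chosen at the end, and $\rho_*$ is chosen after it. Constants without subscripts depend on neither $\eta$ nor $\rho$. In this proof, norms and inner products are normalized:

$$|a|_p^p=\frac1d\sum_k|a_k|^p,\qquad\langle a,b\rangle=\frac1d\sum_ka_kb_k.$$

One inequality is used repeatedly. Let $w$ be a martingale difference sequence, and let $\Phi$ be a fixed matrix with $\sum_k\Phi_{kj}^4\le R/d$ for every $j$ at which $w_j$ can be nonzero. Burkholder's inequality and Cauchy–Schwarz give

$$E|\Phi w|_4^4\le\frac Cd\,E\sum_k\Big(\sum_j\Phi_{kj}^2w_j^2\Big)^2\le CR\,E|w|_2^4. \tag{8}$$

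### A. Reduction to a Set of Paths

On the event in the lemma, let $t$ be the last time in $B$ with $\sum_{k\in B,\,k\ge t}\sigma_k\ge\rho d$. Put $J=\{k\in B\cup B':k\ge t\}$. Except with probability $Cde^{-\rho d}$, the following hold.

- C1) $\sum_{J\cap B}\sigma_k\ge\rho d$ and $\sum_J\sigma_k\le4\rho d$.
- C2) At most $9\rho d$ times in $J$ have $\epsilon_k\ne v_k(z_k)$.
- C3) At most $\eta d$ times in $B'$ have $|z_k|>\rho^{3/4}$.
- C4) At most $C_0\rho d$ times in $J$ have $\pi_k<\rho$, for a constant $C_0$.

C1 follows from the choice of $t$. C2 follows from (6) in the filtration $\mathcal G_k$, with a union bound over $t$. C4 follows from (6) and Lemma 2(a).

For C3, Lemma 1 shows that at most $\eta d/2$ times in $B'$ have $\max(|y_k|,|y_k'|)>C/\eta$. By (6), $\sum_{B'}E[\sigma_k|\mathcal F_k]\le6\rho d$. By Lemma 2(b), at most $C_\eta\rho^{1/4}d\le\eta d/2$ of the other times have $|z_k|>\rho^{3/4}$.

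Now fix a deterministic value of $t$, with $t\ge1$ under S2, and condition on $\mathcal G_t$. Assume regularity and C4, both of which are $\mathcal G_t$-measurable. Write $\epsilon=(\epsilon_k)_{k\in J}$, extended by zero before $t$. By (2), $z=\zeta-M\epsilon$ on $J$, where $\zeta_k=\beta^{k-t}\Delta_t^TX_k$ is now fixed.

Conditions C1–C3 thus define a set $\mathcal E$ of paths $\epsilon$. Since $\rho d\ge d^{1/6}$, it suffices to show that $\mathcal E$ has conditional probability at most $e^{-\rho d/8}$ and to sum over $t$. Part B splits $\mathcal E$ into at most $e^{\rho d/8}$ classes. Part C shows that each class has probability less than $e^{-\rho d/4}$.

### B. Encoding the Paths

First classify a path by its entries on $Z$ and by a set in R3 that contains $(M-M^0)\epsilon$. There are at most $e^{C\rho^2d}$ possibilities. Within each,

$$z=\zeta^0-M^0\epsilon+b,\qquad |b|_2\le\rho, \tag{9}$$

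with $\zeta^0$ fixed.

Fix a path $\epsilon\in\mathcal E$. Let $q=1/\log^2(1/\rho)$, and let $\xi_k$ be auxiliary independent Bernoulli variables with mean $q$. Define recursively, for $k\in J$,

$$\tilde z_k=\zeta^0_k-\sum_{t\le j<k}M^0_{kj}(\hat\epsilon_j+\tilde u_j),\qquad
\hat\epsilon_k=\begin{cases}v_k(\tilde z_k)&k\notin Z\\ \epsilon_k&k\in Z,\end{cases}$$

$$u_k=\epsilon_k-\hat\epsilon_k,\qquad\tilde u_k=\xi_ku_k/q.$$

Here $\hat\epsilon$ predicts the path, $u$ is the prediction error, and $\tilde u$ is a rescaled sample of that error. By (9),

$$z-\tilde z=-M^0(u-\tilde u)+b. \tag{10}$$

Let $n=\lceil(27+C_0)\rho d\rceil$. Let $\tau$ be the time of the $n$th nonzero $u_k$, or the end of $J$ if there is no such time. Then $w_k=(u_k-\tilde u_k)1_{\{k\le\tau\}}$ is a martingale difference sequence in the variables $\xi_k$, and it vanishes on $Z$. Since $qn\ge1$,

$$E|w|_2^4\le Cd^{-2}(n^2q^{-2}+nq^{-3})\le C\rho^2q^{-2}.$$

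Apply (8) to $M^0$ and to $N$, and use Markov's inequality. There is a choice of $\xi$ for which at most $4qn$ of the $\tilde u_k$, $k\le\tau$, are nonzero, and

$$|M^0w|_4^4\le C\rho^2q^{-2},\qquad |Nw|_4\le\rho^{0.45}. \tag{11}$$

Fix this choice.

By Lemma 2(a), $u_k\ne0$ implies at least one of

$$\epsilon_k\ne v_k(z_k),\qquad\sigma_k>\tfrac14,\qquad\pi_k<\rho,\qquad|z_k-\tilde z_k|>\kappa\rho^{1/5}.$$

The first three occur at most $9\rho d$, $16\rho d$ and $C_0\rho d$ times, respectively. By (10) and (11), the fourth occurs at most $C(\rho^{6/5}q^{-2}+\rho^{8/5})d\le\rho d$ times up to $\tau$. The total is less than $n$. So $\tau$ is the end of $J$, and $w=u-\tilde u$.

Refine the classification by the vector $\tilde u$ just constructed. The number of possible vectors is at most

$$\sum_{l\le4qn}\binom{2d}{l}C^l\le\exp\big(C\rho d/\log(1/\rho)\big).$$

Altogether there are at most $e^{\rho d/8}$ classes. Within a class, $\tilde u$ is fixed, and the recursion then fixes $\hat\epsilon$. For every path in the class, $u=\epsilon-\hat\epsilon$ has bounded entries, vanishes on $Z$, and satisfies

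$$\#\{k:u_k\ne0\}\le C\rho d,\qquad|N(u-\tilde u)|_4\le\rho^{0.45}. \tag{12}$$

In particular, $|u|_2^2\le C\rho$ and $|u|_{4/3}\le C\rho^{3/4}$.

### C. Each Class Is Unlikely

Suppose a class has probability at least $e^{-\rho d/4}$. Let $Q$ be the law of the path conditioned on this class. All expectations below are under $Q$.

Let $Q_k$ be the law of $\epsilon_k$ under $Q$ given the earlier entries. Let $H_k$ be its relative entropy with respect to $p_k(\cdot|z_k)$. The chain rule gives $E\sum H_k\le\rho d/4$.

Put $\sigma_k^Q=1-\max_vQ_k(v)$. Relative entropy dominates $\sum_v(\sqrt{Q_k(v)}-\sqrt{p_k(v|z_k)})^2$. Applying this to the values other than a mode of $Q_k$ gives $\sigma_k\le2\sigma_k^Q+2H_k$. By C1, $E\sum_{J\cap B}\sigma_k^Q\ge\rho d/4$.

Let $m_k=u_k-E[u_k\mid\epsilon_j,\,j<k]$. The possible values of $\epsilon_k$ are separated by a fixed gap, so the conditional variance of $m_k$ is at least $\kappa\sigma_k^Q$. Hence

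$$\sum_{k\in J\cap B}Em_k^2\ge\kappa\rho d. \tag{13}$$

If a sum of nonnegative adapted terms never exceeds $a$, the sum of their conditional means has second moment at most $2a^2$. Applied to $\sum u_k^2$, this gives $E|m|_2^4\le C\rho^2$. Since $m$ vanishes on $Z$, (8) yields

$$E|Vm|_4^4\le C\rho^2,\qquad E|Nm|_4\le\rho^{0.45}. \tag{14}$$

Let $Y=V(u-Eu)$. Using $Em=0$, $E[m_ku_k]=Em_k^2$, R1, (13) and Hölder's inequality,

$$E\langle Vm,Y\rangle=E\langle m,\Lambda u\rangle+E\langle Nm,u\rangle\ge\kappa\rho-C\rho^{6/5}. \tag{15}$$

Since $\tilde u$ is constant under $Q$, (12) gives

$$E|Y|_2^2=E\langle u-Eu,\Lambda(u-Eu)\rangle+E\langle u-Eu,N(u-\tilde u)\rangle\le C\rho. \tag{16}$$

Draw a second path independently from $Q$, and mark its quantities by a dagger. Then $E\langle Vm,Y^\dagger\rangle=0$. By (9), on $B'$,

$$Y-Y^\dagger=z^\dagger-z+b-b^\dagger.$$

By C3, $|z_k-z_k^\dagger|\le2\rho^{3/4}$ outside a random set of at most $2\eta d$ times. Use Cauchy–Schwarz off this set, and Hölder's inequality with exponents $4,4,2$ on it. With (14) and (16), this gives

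$$E\langle Vm,Y\rangle=E\langle Vm,Y-Y^\dagger\rangle\le C\rho^{5/4}+C\eta^{1/4}\rho.$$

For small $\eta$, and then small $\rho_*$, this contradicts (15). ∎

## APPENDIX III

This Appendix completes the proof of Theorem 1.

### A. The First Block

The claim is that $P(\Sigma_0\ge d^{1/6})\to1$. By (6), it suffices to show that, with probability tending to one, either $\Sigma_0\ge d^{1/6}$ or

$$\sum_{k\in B_0}E[\sigma_k|\mathcal F_k]\ge d^{1/5}. \tag{17}$$

With probability tending to one, $\Omega_0$ holds, $|M_{kj}|\le d^{-0.49}$, and $\pi_k\ge d^{-1.1}$ for all $j,k\in B_0$. This follows from the moment bounds for $G_{kj}$ and from Lemma 2(a). Work on this event.

*Case S1.* Uniformly for $k\le d^{1/4}$,

$$y_k=W_0^TX_k+(1-\beta^k)(W^*-W_0)^TX_k-\sum_{j<k}M_{kj}s_j=W_0^TX_k+o(1),$$

and similarly for $y_k'$. The leading terms are Gaussian with bounded variances, and their difference has variance at least $L^{-2}$.

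Given $a>0$, Markov's inequality provides $K$ such that, with probability at least $1-a-o(1)$, half of these times satisfy $|y_k|,|y_k'|\le K$ and $|z_k|\ge1/K$. Lemma 2(b) then gives (17). Since $a$ is arbitrary, the claim follows.

*Case S2.* Suppose $\Sigma_0<d^{1/6}$. Outside an event of vanishing probability, (6) shows that at most $3d^{1/6}$ times $k\ge1$ in $B_0$ have $\epsilon_k\neq v_k(z_k)$.

Until $d^{1/5}$ disagreements have occurred, $|z_k|\le Cd^{0.2-0.49}\le d^{-1/4}$. As $p_k(0|0)=1$, Lemma 2(a) gives $v_k(z_k)=0$ at these times. Consequently $B_0$ contains fewer than $d^{1/5}$ disagreements.

Let $\ell=\lceil d^{3/4}\rceil$. All but $o(d)$ times $k\in B_0$ then have $k>\ell$ and no disagreement in $[k-\ell,k)$. At such times

$$z_k=\beta^\ell\Delta_{k-\ell}^TX_k. \tag{18}$$

Call the first $\ell$ coordinates of a vector its head. Given the data before time $k-\ell$, the right side of (18) is Gaussian. Its standard deviation is at least $\kappa$ times the norm of the head of $\Delta_{k-\ell}$.

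To bound this norm, fix $j<d$ and condition on the data before time $j+1-\ell$. Set $\Delta$ and $\epsilon$ to zero at negative times. For a prescribed sequence $\epsilon_{j+1-\ell},\ldots,\epsilon_j$ with $\epsilon_j\ne0$, (2) expresses the head of $\Delta_{j+1}$ as an affine function of $x_j,\ldots,x_{j+1-\ell}$. Its linear part is triangular with diagonal entries $-\mu\epsilon_j$, so the resulting vector has density at most $(C/\mu)^\ell$.

There are at most $C^\ell$ sequences, and a ball of radius $a\mu\sqrt\ell$ has volume at most $(Ca\mu)^\ell$. Choose $a$ small and sum over $j$. With probability tending to one, the head has norm at least $a\mu\sqrt\ell$ after every disagreement in $B_0$. Between disagreements it is only multiplied by powers of $\beta$. It therefore stays above $\kappa d^{-5/8}$ at times $1,\ldots,d$.

On this event, the expected number of times at which (18) holds with $|z_k|<d^{-3/4}$ is $O(d^{7/8})$. By Markov's inequality and Lemma 1, outside an event of vanishing probability, at least $d/2$ times have $|y_k|,|y_k'|\le C$ and $|z_k|\ge d^{-3/4}$. Lemma 2(b) again gives (17).

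### B. Persistence

Put $\rho_i=\min\{2^id^{-5/6},\rho_*\}$. By Lemmas 3 and 4, the probability that $\Omega_0$ holds, $\Sigma_i\ge\rho_id$ and $\Sigma_{i+1}<\rho_{i+1}d$ is at most

$$e^{-\rho_id/10}+\min\{C\rho_i,e^{-\rho_i^8d/2}\}.$$

The terms with $\rho_i\le d^{-1/9}$ sum to $O(d^{-1/9})$. The other terms with $i\le\log_2d$ sum to $o(1)$. Each later term is exponentially small in $d$. So for small $\delta$, with probability tending to one,

$$\Sigma_i\ge\rho_*d\quad\text{for all }\log_2d\le i\le e^{\delta d}.$$

By Lemma 2(c) and (6), each such block contains at least $\rho_*d/4$ disagreements, except with exponentially small probability. A second application of the same two facts gives $\sum_{B_i}|z_k|\ge\kappa\rho_*d$. After decreasing $\delta$, this proves (3) and the lower bound in (4).

### C. The Upper Bound

Let $\Pi_i=d^{-1}\sum_{B_i}x_k^2$. Since $\epsilon_kz_k\ge0$, (2) gives

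$$\|\Delta_{(i+1)d}\|^2\le e^{-2\lambda c}\|\Delta_{id}\|^2+C_1(\Pi_{i-1}+\Pi_i).$$

Hence $\Xi_i=\|\Delta_{id}\|^2+2C_1\Pi_{i-1}$ satisfies $\Xi_{i+1}\le a\Xi_i+3C_1\Pi_i$ for some $a<1$. Here $\Pi_i$ has mean one and is independent of the earlier data. By optional stopping, for a suitable $C_2$, the expected number of blocks needed to reach $\{\Xi\le C_2\}$ from block $i$ is at most $C(1+\Xi_i)$.

Suppose $\Xi_i\le C_2$. With conditional probability at least $e^{-Cd}$,

$$\sup_\omega\Big|\sum_{k\in B_i}x_ke^{\sqrt{-1}\,k\omega}\Big|\le C\sqrt d. \tag{19}$$

To see this, note that by Bernstein's inequality for trigonometric polynomials it suffices to bound the real and imaginary parts by $\sqrt d$ at $Cd$ equally spaced frequencies. Each bound has probability at least $1/2$. Šidák's inequality [21] states that the probability that centered jointly Gaussian variables all lie in given symmetric intervals is at least the product of the individual probabilities.

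Let $n=(i+1)d$. Under (19), $\Pi_i\le C$ and so $\|\Delta_n\|\le C$. As long as no disagreement occurs from time $n$ on, $z_{n+j}$ equals $\bar z_j=\beta^j\Delta_n^TX_{n+j}$. Parseval's identity and (19) bound the contribution of the old samples to $\sum\bar z_j^2$ by $Cd$. Therefore

$$E\Big[\sum_{j\ge0}(|\bar z_j|+\bar z_j^2)\,\Big|\,\text{data before }n\Big]\le Cd.$$

A disagreement requires $U_k$ to lie in an interval of length $|z_k|+C$. The lower bound on $h$, together with Lemma 2(c) for small $z_k$, gives

$$P(\epsilon_k=0\mid\mathcal F_k)\ge e^{-C(|z_k|+z_k^2)}.$$

Multiply these bounds and apply Jensen's inequality to the future input. Whenever $\Xi_i\le C_2$,

$$P\big(T<(i+1)d\mid\text{data before }id\big)\ge e^{-Cd}. \tag{20}$$

The set $\{\Xi\le C_2\}$ is visited infinitely often, so Lévy's zero-one law shows that $T<\infty$ almost surely.

Finally, make successive trials, each beginning in $\{\Xi\le C_2\}$ and lasting $d$ blocks. A trial succeeds if it ends with $\|\Delta\|\le d^{-3}$ and its last block has $\Pi\le d$. By (20), this has conditional probability at least $e^{-Cd}-e^{-\kappa d^2}$. A trial and the subsequent return take at most $d+C$ blocks on average. The first success therefore occurs at an expected time of at most $e^{Cd}$.

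After a success, Lemma 2(c) bounds the probability of any further disagreement by $Cd^{-3}\sum_j\beta^j\,2d=O(1/d)$. Markov's inequality, with a larger $C$, gives the upper bound in (4). ∎

## APPENDIX IV

Both remaining results follow from the identity

$$\|\Delta_{k+1}\|^2=\beta^2\|\Delta_k\|^2-2\beta\mu\epsilon_kz_k+\mu^2\epsilon_k^2\|X_k\|^2. \tag{21}$$

*Proof of Proposition 1:* By Cauchy–Schwarz and (5),

$$E[\epsilon_k^2|\mathcal F_k]\le z_k\int_{y_k'}^{y_k}E[f'(y+U_0)^2]\,dy\le\Gamma\,E[\epsilon_kz_k|\mathcal F_k]. \tag{22}$$

The last two terms of (21) thus have a nonpositive total conditional mean. ∎

*Proof of Theorem 2:* Expectations below are conditional on the data before time $k$.

(a) Here $\Gamma_0=\sup_yE[f'(y+U_0)^2]$ is finite. The first inequality in (22) gives

$$E[\epsilon_k^2\|X_k\|^2]\le\Gamma_0(d+2)\|\Delta_k\|^2.$$

Since $\epsilon_kz_k\ge0$, (21) multiplies the mean square by at most $\beta^2+3\Gamma_0c\mu$. This is at most $\beta$ when $6\Gamma_0c\le\lambda$ and $\beta\ge1/2$.

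(b) The function $f$ has at most linear growth, and $g(y)=Ef(y+U_0)$ is nondecreasing and Lipschitz. Thus $E[s_ky_k]\ge0$. By (7), the drift of $\|W_k\|^2$ is at most

$$\mu\{-\lambda\|W_k\|^2+\lambda\|W^*\|^2+Cc(1+\|W_k\|^2)\},$$

where this $C$ does not depend on $c$. For small $c_0$, there is $K\ge4L^2$ such that the drift is at most $-\kappa/d$ whenever $\|W_k\|^2\ge K$. The same holds for $W_k'$.

For a sufficiently large $R$, the function

$$\omega(z)=\int_{-R}^R(f(u+z)-f(u))^2\,du$$

satisfies $\omega(z)/z^2\to\infty$ as $z\downarrow0$. Otherwise, on every bounded interval, a sequence of difference quotients would converge weakly in $L^2$ to the distributional derivative of $f$. That would place $f$ in case (a).

Suppose $\|W_k\|^2,\|W_k'\|^2\le4K$. With probability at least $\kappa$, both $z_k\ge\|\Delta_k\|$ and $|y_k'|\le C$. Monotonicity then gives $E\epsilon_k^2\ge\kappa\,\omega(\|\Delta_k\|)$. Also

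$$E[\epsilon_k^2\|X_k\|^2]\ge(d-2)E\epsilon_k^2,\qquad E[\epsilon_kz_k]\le C\|\Delta_k\|^2.$$

By (21), the drift of $\|\Delta_k\|^2$ is at least $d^{-1}\{\kappa\,\omega(\|\Delta_k\|)-C\|\Delta_k\|^2\}$. Choose $\theta\le1/(2L)$ so small that this is at least $\kappa_\theta/d$ for $\theta\le\|\Delta_k\|\le2\theta$.

Stop the process when $\|W_k\|^2$ or $\|W_k'\|^2$ exceeds $4K$, or $\|\Delta_k\|$ falls below $\theta$. Stopping requires one of the three squared norms to cross the interval $[K,4K]$ or $[\theta^2,4\theta^2]$ against a drift of order $1/d$.

Discard steps with $\|X_k\|^2>2d$. These have exponentially small probability and change the drifts by exponentially small amounts. The remaining increments, multiplied by $d$, have a uniformly bounded exponential moment before stopping. A single increment therefore exceeds one third of the relevant interval with probability at most $e^{-\kappa_\theta d}$.

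For a small constant $a>0$, a second-order Taylor expansion shows that $\exp(ad\|W_k\|^2)$, $\exp(ad\|W_k'\|^2)$ and $\exp(-ad\|\Delta_k\|^2)$ are supermartingales while the respective squared norms stay in their intervals. So a crossing that begins at a given time has probability at most $e^{-\kappa_\theta d}$. A union bound over $e^{\delta d}$ times, with $\delta$ small, completes the proof. ∎
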